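\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Scale-free $H_\infty$ Almost Output Synchronization of Introspective Right-invertible Agents: A Short Proof by Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Nojavanzadeh, Liu, Saberi and Stoorvogel on scale-free $H_\infty$ almost output synchronization. The protocol and the hypotheses are theirs: the agents are linear, right-invertible and detectable from local measurements, and the graph contains a directed spanning tree. One change of variables factors the closed-loop transfer matrix into an observer error of order $\eps$, which does not involve the graph, and factors that are bounded in the tuning parameter $\eps$. The range of $\eps$ that gives synchronization is independent of the graph. The constant in the $H_\infty$ bound necessarily depends on it. The theorem on regulated synchronization follows by adding one node.
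\end{abstract}

\section{Introduction}

A multi-agent system (MAS) achieves output synchronization when the outputs of its agents agree asymptotically. Unknown disturbances generally prevent exact agreement. In $H_\infty$ almost synchronization, one asks instead for a family of protocols that makes the gain from the disturbances to the disagreement as small as desired.

Peymani, Grip and Saberi \cite{PGS} studied this problem for identical agents, and solvability conditions for such agents appear in \cite{SSZL}. Heterogeneous networks of introspective agents, that is, agents that measure part of their own state, are treated in \cite{PGSWF,ZSGS}.

A design is scale-free if it uses neither the graph nor the number of agents. Such designs were obtained in \cite{NLSS20} for heterogeneous agents without disturbances, and in \cite{LSSN,LSSN2} for $H_\infty$ and $H_2$ almost synchronization of identical agents. Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{NLSS} then solved the scale-free $H_\infty$ problem for heterogeneous, introspective, right-invertible agents. The more recent work \cite{SSN} uses nonlinear adaptive protocols for a related problem with bounded disturbances.

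The proof in \cite{NLSS} uses error coordinates in which the disturbance enters each of three coupled subsystems. It applies two $\eps$-dependent scalings, derives a dissipation inequality for each subsystem, restricts $\eps$ twice more, and combines the three Lyapunov functions with suitable weights. The $H_2$ analysis in \cite{LSSN2} uses transfer matrices in the same coordinates, and so has three disturbance paths to estimate.

In this paper we prove Theorems 1 and 2 of \cite{NLSS}, under their assumptions and with their gains, from one observation. After the observer states are multiplied by the inverse of the reduced Laplacian, the disagreement dynamics consist of \emph{three copies of one system with a common control input}. Subtracting consecutive copies leaves a series connection. The disturbance enters it once, and reaches the output only through the output error of a single-agent observer. That error is the only quantity to be estimated, because the rest is bounded by continuity. No Lyapunov function for the network is needed, and the bound holds on the whole range of $\eps$ for which synchronization is proved. We also replace the three-stage homogenization that \cite{NLSS} imports from \cite{YSSG} by a one-paragraph construction.

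The protocol, the scaling $\Delta$, the passage to differences, and the observer coordinates with their constants $P$ and $\alpha$ come from \cite{NLSS}. Homogenization by a precompensator and observer-based feedback comes from \cite{YSSG}, and our shortcut is an instance of classical model matching (see \cite{Ant}). All comparisons refer to the arXiv text \cite{NLSS}; we have not consulted the longer journal article \cite{NLSSJ}.

\subsection*{Notations and Background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\col$ for vertical stacking, and $\mathbf 1$ for the vector of ones. A matrix is Hurwitz if its eigenvalues have negative real parts. For a stable proper transfer matrix $G$, the norm $\|G\|_{H_\infty}$ is the supremum of $\|G(s)\|$ on the imaginary axis. It is submultiplicative, and it is unchanged by the substitution $s\mapsto\eps s$ with $\eps>0$.

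A graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. Its Laplacian $L=[\ell_{ij}]$ is given by $\ell_{ii}=\sum_k a_{ik}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. Thus $L\mathbf 1=0$.

Beyond elementary linear systems theory, we use two classical facts.
\begin{itemize}
\item[(F1)] If the graph contains a directed spanning tree, then $0$ is an algebraically simple eigenvalue of $L$, and the other eigenvalues have positive real parts \cite[Lemma 3.3]{RB}.
\item[(F2)] A strictly proper rational $p\times m$ matrix of rank $p$ can be written as
\[
U(s)\begin{pmatrix}\diag\{s^{-k_1},\dots,s^{-k_p}\}&0\end{pmatrix}V(s),
\]
where $U$ and $V$ are proper with proper inverses. This is the Smith--McMillan form at infinity, and $k_1,\dots,k_p$ are the orders of the infinite zeros \cite{VLK}.
\end{itemize}

\section{Problem formulation}

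The setting is that of \cite{NLSS}. There are $N$ agents
\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\qquad y_i=C_ix_i\in\R^p,\qquad z_i=C_i^mx_i,
\end{equation}
with controls $u_i$, local measurements $z_i$ and disturbance $\omega=\col(\omega_1,\dots,\omega_N)$. A known integer $n_{q0}\ge1$ bounds the orders of the infinite zeros of all the triples $(C_i,A_i,B_i)$. From the network, agent $i$ receives
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^N\ell_{ij}y_j,\qquad \hat\zeta_i=\sum_{j=1}^N\ell_{ij}\chi_j,
\end{equation}
where $\chi_j$ is a part of the protocol state of agent $j$.

\begin{definition}
$\mathbb G^N$ is the set of graphs on $N$ nodes that contain a directed spanning tree.
\end{definition}

\begin{problem}[Scale-free $H_\infty$ almost output synchronization]\label{p1}
From the agent models alone, find $\eps^*>0$ and linear protocols with inputs $(\zeta_i,\hat\zeta_i,z_i)$, output $u_i$ and parameter $\eps\in(0,\eps^*]$, with the following properties for every $N$ and every graph in $\mathbb G^N$.
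\begin{itemize}
\item If $\omega=0$, then $y_i-y_j\to0$ for all $i,j$, all initial conditions and all $\eps\in(0,\eps^*]$.
\item Given $\gamma>0$, the $H_\infty$ norm from $\omega$ to each $y_i-y_j$ is below $\gamma$ for all sufficiently small $\eps$.
\end{itemize}
\end{problem}

In the regulated problem, the outputs must follow an exosystem
\begin{equation}\label{exo}
\dot x_r=A_rx_r,\qquad y_r=C_rx_r,\qquad x_r\in\R^r .
\end{equation}
The agents in a nonempty set $\mathscr C$ measure $y_i-y_r$. With $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise, the signal $\zeta_i$ is replaced by $\bar\zeta_i=\zeta_i+\iota_i(y_i-y_r)$.

\begin{definition}
$\mathbb G^N_{\mathscr C}$ is the set of graphs on $N$ nodes in which every node is reachable from $\mathscr C$.
\end{definition}

\begin{problem}[Scale-free $H_\infty$ almost regulated output synchronization]\label{p2}
Solve Problem \ref{p1} with $\bar\zeta_i$, $\mathbb G^N_{\mathscr C}$ and $y_i-y_r$ in place of $\zeta_i$, $\mathbb G^N$ and $y_i-y_j$.
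\end{problem}

\begin{assumption}\label{a1}
Each $(C_i,A_i,B_i)$ is stabilizable, detectable and right-invertible, and each $(C_i^m,A_i)$ is detectable.
\end{assumption}

\begin{assumption}\label{a2}
The pair $(C_r,A_r)$ is observable, and $A_r$ has no eigenvalue with positive real part.
\end{assumption}

\section{Scale-free $H_\infty$ almost output synchronization}\label{main}

We first recall the three steps of the design in \cite{NLSS}.

\medskip\noindent\textbf{Step I: target model.}
Fix $n_q\ge n_{q0}$ and put
\[
\bar A=\begin{pmatrix}0&I_{p(n_q-1)}\\0&0\end{pmatrix},\quad
\bar B=\begin{pmatrix}0\\I_p\end{pmatrix},\quad
\bar C=\begin{pmatrix}I_p&0\end{pmatrix},\quad
A_d=\bar A+\bar B\Gamma .
\]
Here $\Gamma$ is any matrix for which $A_d$ has no eigenvalue with positive real part.

\medskip\noindent\textbf{Step II: precompensators.}
Each agent is given a linear precompensator, independent of $\eps$, with inputs $(v_i,z_i)$ and output $u_i$. It is chosen so that suitable linear functions $\bar x_i$ and $\theta_i$ of the joint state satisfy
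\begin{align}
\dot{\bar x}_i&=A_d\bar x_i+\bar Bv_i+d_i, & y_i&=\bar C\bar x_i,\label{hom}\\
\dot\theta_i&=S_i\theta_i+E_{0i}\omega_i, & d_i&=W_i\theta_i+E_{1i}\omega_i,\label{dist}
\end{align}
with $S_i$ Hurwitz. The signal $d_i$ is written $\bar E_i\bar\omega_i$ in \cite{NLSS}, where the precompensators are taken from \cite[Appendix B]{YSSG}. We allow any precompensators with this property.

\medskip\noindent\textbf{Step III: collaborative protocol.}
With $\Delta=\diag\{I_p,\eps I_p,\dots,\eps^{n_q-1}I_p\}$, the protocol is
\begin{equation}\label{prot}
\boxed{\;\begin{aligned}
\dot{\hat x}_i&=A_d\hat x_i-\eps^{-n_q}\bar BF\Delta\hat\zeta_i+\eps^{-1}K(\zeta_i-\bar C\hat x_i),\\
\dot\chi_i&=A_d\chi_i+\bar Bv_i+\eps^{-1}(\hat x_i-\hat\zeta_i),\\
v_i&=-\eps^{-n_q}F\Delta\chi_i .
\end{aligned}\;}
\end{equation}
The gain $F$ makes $\bar A-\bar BF$ Hurwitz. To specify $K=\col(K_1,K_2K_1)$, write
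\[
T=\begin{pmatrix}I_p&0\\-K_2&I\end{pmatrix},\qquad
TA_dT^{-1}=\begin{pmatrix}\Lambda_{11}&\Lambda_{12}\\\Lambda_{21}&\Lambda_{22}\end{pmatrix}.
\]
Choose $K_2$ so that $\Lambda_{22}$ is Hurwitz. This is possible because the upper right and lower right blocks of $A_d$ form an observable pair. Then choose $P>0$ and $K_1=K_1\T$ with
\begin{equation}\label{gain}
P\Lambda_{22}+\Lambda_{22}\T P\le-3I,\qquad K_1>\tfrac\alpha2 I,\qquad
\alpha=1+2\|\Lambda_{11}\|+\|P\Lambda_{21}\|^2+\|\Lambda_{12}\|^2 .
\end{equation}
These are exactly the conditions of \cite{NLSS}, where $\Lambda_{11}$, $\Lambda_{12}$ and $\Lambda_{21}$ are written $\bar C_1K_2$, $\bar C_1$ and $\Psi$. If $n_q=1$, then $K=K_1$ and $\Lambda_{11}=A_d$, and all terms involving the other blocks or $P$ are omitted.

\begin{theorem}[{\cite[Theorem 1]{NLSS}}]\label{t1}
Under Assumption \ref{a1}, precompensators as in Step II exist and Problem \ref{p1} is solvable. More precisely, for any design following Steps I--III there is $\eps^*\in(0,1)$, depending only on $\bar A,\bar B,\Gamma,F$, such that the following hold for every $N$ and every graph in $\mathbb G^N$.
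\begin{enumerate}
\item If $\omega=0$ and $\eps\in(0,\eps^*]$, then $y_i-y_j\to0$ for all $i,j$ and all initial conditions.
\item There is a constant $c$, depending on the graph, the agents and the design, such that the $H_\infty$ norm from $\omega$ to each $y_i-y_j$ is at most $c\,\eps$ for all $\eps\in(0,\eps^*]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the precompensators, factor the closed loop, and then bound the factors. We may assume $N\ge2$.

\medskip\noindent 1) \emph{Homogenization.}
Fix an agent and drop its index. Apply (F2) to $G(s)=C(sI-A)^{-1}B$. Since every $k_l\le n_q$, the matrix
\[
R(s)=V(s)^{-1}\col\big(\diag\{s^{k_l-n_q}\},\,0\big)\,U(s)^{-1}
\]
is proper, and $GR=s^{-n_q}I$. Let $u$ be the output of a realization of $R$ with state $q$ and input $\nu$. The joint state $X=\col(x,q)$ obeys equations $\dot X=\mathcal AX+\mathcal B\nu+\mathcal E\omega$ and $y=\mathcal CX$, where $\mathcal C(sI-\mathcal A)^{-1}\mathcal B=s^{-n_q}I$. Hence $\mathcal C\mathcal A^k\mathcal B$ equals $0$ for $k<n_q-1$ and $I$ for $k=n_q-1$. So $\mathcal O=\col(\mathcal C,\mathcal C\mathcal A,\dots,\mathcal C\mathcal A^{n_q-1})$ and $\bar x=\mathcal OX$ satisfy
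\[
\dot{\bar x}=\bar A\bar x+\bar B(\mathcal C\mathcal A^{n_q}X+\nu)+\mathcal O\mathcal E\omega,\qquad y=\bar C\bar x .
\]
Choose $J$ such that $S=A-JC^m$ is Hurwitz, and complete the precompensator by
\[
\dot x^o=Ax^o+Bu+J(z-C^mx^o),\qquad
\nu=v+(\Gamma\mathcal O-\mathcal C\mathcal A^{n_q})\col(x^o,q).
\]
The error $\theta=x-x^o$ obeys $\dot\theta=S\theta+E\omega$. Substituting $\col(x^o,q)=X-\col(\theta,0)$ gives \eqref{hom} and \eqref{dist}.

\medskip\noindent 2) \emph{Factorization of the closed loop.}
Let $\Pi=(I_{N-1}\ \ {-\mathbf 1})$. Since $L\mathbf 1=0$, we have $\Pi L=\hat L\Pi$, where $\hat L$ represents the map that $L$ induces on $\R^N/\R\mathbf 1$. By (F1), the eigenvalues of $\hat L$ have positive real parts. In particular, $\hat L$ is invertible.

Put $\tilde x=(\Pi\otimes I)\col(\bar x_i)$, which stacks the differences $\bar x_i-\bar x_N$. Define $\tilde\chi,\tilde v,\tilde d,\tilde y$ in the same way. For the observer states, put
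\[
\psi=(\hat L^{-1}\Pi\otimes I)\col(\hat x_i).
\]
On stacked vectors we write $\hat L$ for $\hat L\otimes I$, and $Y$ for $I\otimes Y$ when $Y$ is a single-agent matrix. These two kinds of matrices commute, so \eqref{zeta}, \eqref{hom} and \eqref{prot} give
\begin{equation}\label{copies}
\begin{aligned}
\dot{\tilde x}&=A_d\tilde x+\bar B\tilde v+\tilde d,\\
\dot\psi&=A_d\psi+\bar B\tilde v+\eps^{-1}K\bar C(\tilde x-\psi),\\
\dot{\tilde\chi}&=A_d\tilde\chi+\bar B\tilde v+\eps^{-1}\hat L(\psi-\tilde\chi).
\end{aligned}
\end{equation}
Set $\eta=\tilde x-\psi$ and $\phi=\col\big(\Delta(\psi-\tilde\chi),\,\Delta\tilde\chi\big)$. Note that $\bar C\Delta=\bar C$, that $\eps\Delta\bar B\tilde v=-\bar BF\Delta\tilde\chi$, and that
\begin{equation}\label{Aeps}
A_\eps:=\eps\Delta A_d\Delta^{-1}=\bar A+\bar B\Gamma\diag\{\eps^{n_q}I_p,\dots,\eps I_p\}.
\end{equation}
Subtracting consecutive lines of \eqref{copies} and keeping the last line, we obtain
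\begin{equation}\label{series}
\begin{aligned}
\dot\eta&=(A_d-\eps^{-1}K\bar C)\eta+\tilde d,\\
\eps\dot\phi&=M_\eps\phi+\col(\Delta K,0)\,\bar C\eta,\\
\tilde y&=\begin{pmatrix}\bar C&\bar C\end{pmatrix}\phi+\bar C\eta,
\end{aligned}
\qquad\quad
M_\eps=\begin{pmatrix}A_\eps-\hat L&0\\ \hat L&A_\eps-\bar BF\end{pmatrix}.
\end{equation}
Let $D(s)$ be the transfer matrix from $\omega$ to $\tilde d$. By \eqref{dist}, it is proper, stable and independent of $\eps$. The transfer matrix from $\omega$ to $\tilde y$ is therefore the product
\begin{equation}\label{factor}
\Phi_\eps(\eps s)\,\big(I\otimes H_\eps(s)\big)\,D(s),
\end{equation}
where
\[
H_\eps(s)=\bar C(sI-A_d+\eps^{-1}K\bar C)^{-1},\qquad
\Phi_\eps(s)=I+\begin{pmatrix}\bar C&\bar C\end{pmatrix}(sI-M_\eps)^{-1}\col(\Delta K,0).
\]

\medskip\noindent 3) \emph{The observer factor is small.}
Let $0<\eps\le1$ and $\operatorname{Re}s\ge0$. Suppose that complex vectors $e,f$ satisfy $(sI-A_d+\eps^{-1}K\bar C)e=f$. Write $Te=\col(a,b)$ and $Tf=\col(f_1,f_2)$. Since $a=\bar Ce$ and $TK=\col(K_1,0)$,
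\[
(sI+\eps^{-1}K_1)a=\Lambda_{11}a+\Lambda_{12}b+f_1,\qquad
(sI-\Lambda_{22})b=\Lambda_{21}a+f_2 .
\]
Multiply these equations by $a^*$ and $b^*P$ respectively, and take real parts. By \eqref{gain},
\[
\frac{\alpha}{2\eps}|a|\le\|\Lambda_{11}\||a|+\|\Lambda_{12}\||b|+|f_1|,\qquad
|b|\le\|P\Lambda_{21}\||a|+|Pf_2| .
\]
Insert the second inequality into the first. As $\|\Lambda_{11}\|+\|\Lambda_{12}\|\|P\Lambda_{21}\|\le\frac{\alpha-1}{2}\le\frac{\alpha-1}{2\eps}$, we get
\[
|a|\le2\eps\big(|f_1|+\|\Lambda_{12}\||Pf_2|\big)\le c_0\,\eps\,|f|,
\]
with $c_0$ independent of $\eps$ and $s$. Taking $f=0$ gives $a=0$ and then $b=0$, so $A_d-\eps^{-1}K\bar C$ is Hurwitz. Taking $f$ arbitrary gives $\|H_\eps\|_{H_\infty}\le c_0\eps$.

\medskip\noindent 4) \emph{The network factor is bounded.}
The matrices $A_\eps$, $M_\eps$ and $\Delta K$ are polynomials in $\eps$, so they are also defined at $\eps=0$, where $A_\eps=\bar A$. By continuity, there is $\eps^*\in(0,1)$ such that $A_\eps-\bar BF$ is Hurwitz for all $\eps\in[0,\eps^*]$. This choice involves only $\bar A,\bar B,\Gamma,F$.

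The eigenvalues of $A_\eps$ are $\eps$ times those of $A_d$. This follows from \eqref{Aeps} for $\eps>0$, and from the nilpotency of $\bar A$ for $\eps=0$. Each eigenvalue of $I\otimes A_\eps-\hat L\otimes I$ is one of these minus an eigenvalue of $\hat L$, so it has negative real part. Thus $M_\eps$ is Hurwitz on the \emph{closed} interval $[0,\eps^*]$. Consequently $(sI-M_\eps)^{-1}$ is jointly continuous in $\eps\in[0,\eps^*]$ and imaginary $s$. It also tends to zero as $|s|\to\infty$, uniformly in $\eps$, because $M_\eps$ is bounded. By compactness, $\|\Phi_\eps\|_{H_\infty}\le c_1$ on $[0,\eps^*]$ for some constant $c_1$.

\medskip
Both assertions now follow. If $\omega=0$, then \eqref{dist} and \eqref{series} form a cascade of Hurwitz systems, so $\tilde y\to0$. By \eqref{factor}, the $H_\infty$ norm from $\omega$ to $\tilde y$ is at most $c_0c_1\|D\|_{H_\infty}\,\eps$. Finally, $|y_i-y_j|\le\sqrt2\,|\tilde y|$ for all $i,j$.
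\end{proof}

\begin{remark}
The matrix $\hat L^{-1}$ occurs only in the analysis. The protocol does not use it, and $\hat L$ need not be diagonalizable.
\end{remark}

\begin{remark}
Theorem \ref{t1}, here as in \cite{NLSS}, concerns outputs. It makes no claim about the modes that the precompensator hides from $y_i$, and part 1) does not control their location. Parts 2)--4) use only \eqref{hom} and \eqref{dist}, so they apply equally to the precompensators of \cite{YSSG} used in \cite{NLSS}.
\end{remark}

\section{Scale-free $H_\infty$ almost regulated output synchronization}

We reduce Problem \ref{p2} to the previous section by the standard device of treating the exosystem as a root node (see, for example, \cite{GYSS}).

\medskip\noindent\textbf{Step I: target model.}
Choose a target model as in Section \ref{main}, with the further property that every output of \eqref{exo} can be written as $y_r=\bar C\check x_r$ with $\dot{\check x}_r=A_d\check x_r$. The remodeled exosystem of \cite{NLSS} is such a model. For a direct construction, take $n_q\ge\max\{n_{q0},r\}$ and put
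\[
s^{n_q-r}\det(sI-A_r)=s^{n_q}-\sum_{k=0}^{n_q-1}g_ks^k,\qquad
\Gamma=\begin{pmatrix}g_0I_p&\cdots&g_{n_q-1}I_p\end{pmatrix}.
\]
By Assumption \ref{a2}, $A_d$ has no eigenvalue with positive real part. By the Cayley--Hamilton theorem, $\check x_r=\col(y_r,\dot y_r,\dots,y_r^{(n_q-1)})$ satisfies $\dot{\check x}_r=A_d\check x_r$.

\medskip\noindent\textbf{Step II: precompensators.}
These are chosen as in Section \ref{main}.

\medskip\noindent\textbf{Step III: collaborative protocol.}
With $F$, $K$ and $\Delta$ as before, the protocol of \cite{NLSS} is
\begin{equation}\label{prot2}
\boxed{\;\begin{aligned}
\dot{\hat x}_i&=A_d\hat x_i-\eps^{-n_q}\bar BF\Delta\hat\zeta_i+\eps^{-1}K(\bar\zeta_i-\bar C\hat x_i)+\iota_i\bar Bv_i,\\
\dot\chi_i&=A_d\chi_i+\bar Bv_i+\eps^{-1}(\hat x_i-\hat\zeta_i-\iota_i\chi_i),\\
v_i&=-\eps^{-n_q}F\Delta\chi_i .
\end{aligned}\;}
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{NLSS}}]\label{t2}
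Under Assumptions \ref{a1} and \ref{a2}, this design solves Problem \ref{p2}. With $\eps^*$ as in Theorem \ref{t1}, both assertions of that theorem hold for $y_i-y_r$, for every $N$ and every graph in $\mathbb G^N_{\mathscr C}$. The constant $c$ now also depends on $\mathscr C$.
\end{theorem}

\begin{proof}
Add a node $N+1$ with $a_{i,N+1}=\iota_i$ and no incoming edges. The enlarged graph has a spanning tree rooted at this node. Give it the signals $\bar x_{N+1}=\check x_r$ and $\hat x_{N+1}=\chi_{N+1}=d_{N+1}=0$. They satisfy \eqref{hom} and \eqref{prot}, with $y_{N+1}=y_r$. For $i\le N$, the signals \eqref{zeta} of the enlarged graph are $\bar\zeta_i$ and $\hat\zeta_i+\iota_i\chi_i$, and inserting them into \eqref{prot} gives exactly \eqref{prot2}. Parts 2)--4) of the proof of Theorem \ref{t1} therefore apply to the enlarged network, and give both assertions for $y_i-y_{N+1}$.
\end{proof}

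\section{Example}

The factorization also shows that the form of the bound in Theorem \ref{t1} cannot be improved. Take two agents $\ddot y_i=u_i+\omega_i$ that measure their own states, joined by one edge of weight $a_{12}=\mu>0$. Then $\hat L=\mu$. An admissible design is
\[
n_q=2,\quad \Gamma=0,\quad u_i=v_i,\quad F=\begin{pmatrix}1&2\end{pmatrix},\quad K_2=1,\quad P=\tfrac32,\quad K_1=4,
\]
for which $\alpha=25/4$. Here $\tilde d=\bar B(\omega_1-\omega_2)$, and
\[
H_\eps(0)\bar B=\frac\eps4,\qquad \Phi_\eps(0)=9+\frac4\mu+4\eps\Big(1+\frac1\mu\Big)^2 .
\]
By \eqref{factor}, the $H_\infty$ norm from $\omega$ to $y_1-y_2$ is at least $\eps\,(9/4+1/\mu)$. So the order $\eps$ is sharp. Letting $\mu\to0$ shows that, for this protocol, no single value of $\eps$ achieves a prescribed $\gamma$ on all weighted graphs in $\mathbb G^2$. The dependence of $c$ on the graph, which is also present in the constants of \cite{NLSS}, is therefore unavoidable.

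\end{document}
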